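# Tight Approximability of Poisoning Attacks on Least-Squares Regression over Cumulative Distribution Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned index locates a key by evaluating a model fitted to the cumulative distribution function (CDF) of the stored keys (Kraska et al., SIGMOD'18). An attacker who inserts keys shifts the ranks of the others and can spoil the fit (Kornaropoulos et al., SIGMOD'22). Sato, Aumüller and Matsui (2026) analyzed these attacks for a single regression line and left richer models open.

We treat least-squares regression with arbitrary features. This includes polynomials, fixed-knot splines, two-stage indexes with a fixed router, and networks in which only the last layer is trained. We show that the approximation threshold of this poisoning problem is exactly 9.

(i) In polynomial time, we compute an attack and an upper bound on the loss of all attacks that differ by a factor of at most 9. This holds when poisons are placed on legitimate keys. For arbitrary locations the factor is $9+O(p/\lambda)$, where $p$ is the number of features and $\lambda\gg p$ is the budget.

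(ii) Under the Almost-Exponential Time Hypothesis, no polynomial-time attack or upper bound achieves $9-\varepsilon$.

(iii) For large budgets, quasi-polynomial time suffices for a factor $1+\varepsilon$.

We also prove that the standard greedy attack can lose a factor $\Omega(\sqrt n)$ on $n$ keys, already for a line.

## 1 Introduction

**Table 1.** Attacks and upper bounds for the mean squared error (MSE). The theorems state the conditions on the budget.

| Method | Model | Time | Distance from the optimum |
|---|---|---|---|
| Greedy [2] | line | polynomial | can be $\Omega(\sqrt n)$ (Theorem 1) |
| Seg+E and upper bound [1] | line | polynomial | measured in experiments |
| Enumeration [1] | line | exponential | exact |
| Spike + Leverage and upper bound (ours) | any features | polynomial | factor $9$ (Theorem 3) |
| Any method | any features | polynomial | no better than $9$ (Theorem 4) |
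| Approximation scheme (ours) | any features | quasi-polynomial | factor $1+\varepsilon$ (Theorem 5) |

A learned index [3] predicts the rank of a query key and then searches near the prediction. Its speed depends on how well the model fits the data, so anyone who can insert keys can try to slow it down [2].

Sato, Aumüller and Matsui [1] began the mathematical study of these attacks. For a line, they described the structure of optimal attacks and derived an upper bound, which they found to be tight in experiments. They named polynomial, neural and multi-stage models as the next step. Their arguments use the closed form for a line, so three questions remain:

- Can the worst-case impact of poisoning be bounded for a general model, with a proof that the bound is tight?
- What does a provably strong attack on such a model look like?
- How close to the optimum can any efficient method come?

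We answer them for every least-squares model that is linear in its parameters. Our contributions are the following.

- We give an upper bound that requires one convex quadratic program per candidate key (Theorem 2).
- We give an attack, *Spike + Leverage*, within a factor $(1+2\sqrt\gamma)^2\le 9$ of this bound (Theorem 3). The parameter $\gamma\in[0,1]$ is computed together with the bound. The constant 9 does not depend on the keys or the features.
- We show that one may put three quarters of the budget on a single key and remain within a factor 16 (Corollary 1).
- We prove that 9 is the best factor attainable in polynomial time, assuming that 3SAT needs almost exponential time (Theorem 4). Quasi-polynomial time gives $1+\varepsilon$ (Theorem 5).
- We show that the good experimental behavior of the greedy attack does not extend to the worst case (Theorem 1).

**Summary of Techniques.** A poison has two effects. It shifts the ranks of larger keys, and it adds regression weight at its own location. The loss is convex in the first effect and concave in the second. Our bound optimizes the two separately, and our attack combines the two optimizers. The hardness proof shows that combining them any better would find cliques.

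Section 2 reviews earlier work and Section 3 defines the problem. Sections 4–6 present the bound, the attack and the matching hardness result. Sections 7–9 discuss the results and their limits. Deferred proofs are in the appendices.

## 2 Related Work

### 2.1 Learned Indexes and Attacks on Them

The recursive model index [3] routes each key to a leaf model. The PGM-index [4] uses a piecewise linear model with bounded maximum error.

Kornaropoulos, Ren and Tamassia [2] introduced poisoning of regression on CDFs and gave heuristics for lines and two-stage indexes. The closest work to ours is [1]. Its authors later studied the PGM-index [5]. There they proved that, with duplicates allowed, a single poison location is optimal for the maximum error of a line. Attacks on the dynamic index ALEX appear in [6, 7].

### 2.2 Certified Bounds and Approximation

Steinhardt, Koh and Liang [8] bound the poisoned training loss by the minimum, over models, of the clean loss plus the budget times the largest loss of one point. Their bound assumes that poisons leave the clean labels unchanged, which fails for CDFs. Our quantity $B_t$ is their bound applied to one frozen vector of ranks. Putting weight on the largest residuals also goes back to optimal experimental design [10]. Exact certificates for other poisoning models can be obtained by mixed-integer programming [9], without a polynomial time guarantee.

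We use systematic sampling [11], pipage rounding [12], and Maurey's sampling argument in the manner of [13, 14]. Our hardness result starts from Manurangsi's theorem on densest subgraphs [15]. Clique-based thresholds for a problem with a quasi-polynomial scheme were known for approximate Nash equilibria [16].

## 3 Problem Statement and Existing Attacks

### 3.1 Problem Statement

**Definition 1 (Regression on CDFs).** Fix feature functions $\phi_1,\dots,\phi_p$. A *model* is a linear combination of them. For a multiset $\mathcal X$ with sorted elements $X_1\le\dots\le X_N$, let
$$E(\mathcal X)=\min_{\text{models }f}\ \frac1N\sum_{j=1}^N\bigl(f(X_j)-j\bigr)^2 .$$

**Definition 2 (Poisoning Regression on CDFs).** The input consists of:

- legitimate keys $\mathcal K=\{k_1<\dots<k_n\}$;
- candidate keys $\mathcal U=\{x_1<\dots<x_M\}$, with $\mathcal K\subseteq\mathcal U\subseteq[k_1,k_n]$;
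- rational values of the features on $\mathcal U$;
- an integer budget $\lambda\ge1$.

An *attack* is a vector $d\in\mathbb Z_{\ge0}^M$ with $\sum_i d_i=\lambda$. It adds $d_i$ copies of $x_i$ to $\mathcal K$. The goal is to maximize $E$ of the resulting multiset.

Let $N=n+\lambda$. We work with the total squared error $S(d)=N\cdot E$ and write $\mathrm{OPT}$ for its maximum. Adding a copy of $k_n$ changes no existing rank, so using fewer than $\lambda$ poisons cannot give a larger total.

**Threat Model.** As in [1, 2], the attacker knows the keys and the training procedure, and the model is refitted after the attack. With features $1$ and $x$, Definition 2 is the relaxed problem of [1], in which $\mathcal U=\mathcal K$ loses nothing [1, Theorems 3 and 4]. Section 5.3 treats the full integer range and the original setting, which forbids duplicates.

**Separating weights from ranks.** Let $V\subseteq\mathbb R^M$ be the space of models restricted to $\mathcal U$. Put $\mu_i=1$ if $x_i\in\mathcal K$ and $\mu_i=0$ otherwise. Let $\Delta=\{d\in\mathbb R^M_{\ge0}:\sum_i d_i=\lambda\}$. For $w,d\in\Delta$, define
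$$\rho_i(d)=\sum_{j<i}(\mu_j+d_j)+\frac{\mu_i+d_i+1}{2},\qquad
\Psi(w,d)=\min_{f\in V}\sum_i(\mu_i+w_i)\bigl(\rho_i(d)-f_i\bigr)^2,$$
$$T(d)=\sum_i\tau(\mu_i+d_i),\qquad \tau(c)=\frac{\max(c^3-c,\,0)}{12}.$$

After an attack $d$, the $c=\mu_i+d_i$ copies of $x_i$ have consecutive ranks with mean $\rho_i(d)$. Their squared deviations from that mean sum to $\tau(c)$. Hence
$$S(d)=\Psi(d,d)+T(d).\tag{1}$$
We use (1) to define $S$ on all of $\Delta$. The map $\rho$ is affine. The function $\tau$ is convex and nondecreasing on $[0,\infty)$.

### 3.2 Existing Attacks

The greedy attack on a line [2] repeatedly inserts the unused integer, adjacent to a present key, that gives the largest loss. It stops early if the loss would fall. The examples of [1] show that it is not always optimal, while the experiments there find it close to optimal. In the worst case the gap is unbounded.

**Theorem 1.** *For every positive multiple $\lambda$ of 3, there is a set of $n=\lambda^2+\lambda+2$ keys on which, in the original setting for a line, the optimal MSE is $\Omega(\sqrt n)$ times the MSE of the greedy attack.*

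*Proof sketch.* Take equally spaced keys with a small cluster at the right end. Greedy keeps enlarging the cluster and obtains total error $O(\lambda^3)$. One interior block obtains $\Omega(\lambda^4)$. Appendix A gives the full proof. ∎

The Segment + Endpoint (Seg+E) attack of [1] uses three locations. Observation 1 below shows that no bounded number of locations suffices for general features.

## 4 Upper Bound on the Impact of Poisoning Attacks

Call the attack $\lambda e_t$, which spends the whole budget on $x_t$, a *spike*. Define a norm on $\mathbb R^M$ by
$$\|v\|^2=\sum_i\mu_iv_i^2+\lambda\max_i v_i^2 .$$
For each $t$, let
$$B_t=\min_{f\in V}\|\rho(\lambda e_t)-f\|^2,$$
and let $R^t=\rho(\lambda e_t)-f^t$ be the residual of a minimizer $f^t$. Put
$$B=\max_tB_t,\qquad T^*=\tau(\lambda+1)=\frac{\lambda(\lambda+1)(\lambda+2)}{12},\qquad \mathrm{UB}=B+T^*.$$
Each $B_t$ is a convex quadratic program in $p+1$ variables, namely the coefficients and a bound on the absolute residuals. Such programs can be solved exactly in polynomial time [17].

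**Theorem 2.** *Every $d\in\Delta$ satisfies $S(d)\le\mathrm{UB}$.*

*Proof.* Let $R(d)=\sum_t(d_t/\lambda)R^t$ and $f^d=\sum_t(d_t/\lambda)f^t\in V$. Since $\rho$ is affine, $R(d)=\rho(d)-f^d$. For every $w\in\Delta$, convexity of the norm gives
$$\Psi(w,d)\le\sum_i(\mu_i+w_i)R_i(d)^2\le\|R(d)\|^2\le B.\tag{2}$$
Convexity of $T$ gives $T(d)\le\max_tT(\lambda e_t)=T^*$. Now apply (1). ∎

The proof shows that the explicit model $f^d$ has total error at most $\mathrm{UB}$ after the attack $d$.

## 5 Spike + Leverage Attack

### 5.1 The Attack and Its Guarantee

If $B=0$, a spike on a legitimate key attains $\mathrm{UB}$, and we set $\gamma=0$. Assume from now on that $B>0$. Fix $t$ with $B_t=B$, write $r=R^t$, and define
$$\gamma=\frac{\lambda\max_ir_i^2}{B}\in(0,1].$$

**Theorem 3.** *A deterministic polynomial-time algorithm outputs an attack $d$ with the following guarantees.*

*(a) If $\mathcal U=\mathcal K$, then*
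$$S(d)\le\mathrm{OPT}\le\mathrm{UB}\le(1+2\sqrt\gamma)^2\,S(d)\le9\,S(d).$$

*(b) For any $\mathcal U$,*
$$S(d)\ge\left(\frac1{(1+2\sqrt\gamma)^2}-\frac{5(p+3)}{\lambda}\right)\mathrm{UB}.$$

The attack mixes the spike at $x_t$ with a *leverage* vector $w$, which puts weight where the residual is largest.

**Lemma 1.** *There is a $w\in\Delta$ with at most $p+1$ nonzero entries, all at indices maximizing $|r_i|$, such that the vector $z_i=(\mu_i+w_i)r_i$ is orthogonal to $V$. It can be found by linear programming.*

*Proof.* The subgradients of $\|\cdot\|^2$ at $r$ are the vectors $\bigl(2(\mu_i+w_i)r_i\bigr)_i$, where $w\in\Delta$ is supported on the maximizers of $|r_i|$. Since $r$ minimizes $\|\cdot\|^2$ on $r+V$, one of them is orthogonal to $V$. The admissible $w$ form a polytope defined by nonnegativity and $p+1$ equations. Take a vertex. ∎

**Algorithm 1 (Spike + Leverage).**

1. Compute $t$, $r$, $\gamma$ and the vector $w$ of Lemma 1.
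2. Set $s=\sqrt\gamma$ and $y=s/(2+2s)\le1/4$. Let $u=yw+(1-y)\lambda e_t$.
3. Round $u$ and $w$ to attacks as described below, and return the best one.

All numbers lie in $\mathbb Q(\sqrt\gamma)$, where arithmetic, comparisons and floors take polynomial time.

If $\mathcal U=\mathcal K$, we use systematic rounding. For $v\in\Delta$ and $\theta$ uniform in $[0,1)$, put
$$\tilde v_i=\lfloor\theta+v_1+\dots+v_i\rfloor-\lfloor\theta+v_1+\dots+v_{i-1}\rfloor .$$
This is an attack with mean $v$, and $\tilde v_i\in\{\lfloor v_i\rfloor,\lceil v_i\rceil\}$. There are at most $M$ outcomes, and the algorithm tries all of them. We have $\mathbb E[1/(1+\tilde v_i)]=I(v_i)$, where $I$ is the decreasing function that interpolates $1/(1+x)$ linearly between integers.

**Lemma 2.** *For $v\ge0$, $0<y\le1/4$ and $0\le\sigma\le1$,*
$$(1+v)^2\bigl(2I(yv)+\sigma I(v)\bigr)\le2(1+v/y)+\sigma(1+v).$$

For other $\mathcal U$, we round by the next lemma with $\kappa=(p+2)/\lambda$. If $\kappa>1$, part (b) is trivial.

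**Lemma 3.** *Suppose $v\in\Delta$ has at most $\kappa\lambda$ nonzero entries, where $\kappa\le1$. Round each entry of $(1-\kappa)v$ up and place the remaining budget anywhere. The result is an attack $d$ with $S(d)\ge S(v)-5\kappa\,\mathrm{UB}$.*

Both lemmas are proved in Appendix B.

The constant 9 can be seen by taking $y=1/4$ and ignoring $T$ and rounding. Then $\lambda e_t=\frac43u-\frac13w$, and the weights $\mu+u$ are at least a quarter of $\mu+w$. The triangle inequality gives
$$\sqrt B=\sqrt{\Psi(w,\lambda e_t)}\le\tfrac83\sqrt{\Psi(u,u)}+\tfrac13\sqrt{\Psi(w,w)},$$
and the two coefficients sum to 3. The full proof uses the dual form of this argument.

*Proof of Theorem 3.* Define
$$\ell(d)=\langle z,\rho(d)\rangle,\qquad Q(d)=\sum_{i:\,z_i\ne0}\frac{z_i^2}{\mu_i+d_i}.$$
For $c>0$ and real $a,\xi$, we have $c\xi^2\ge2az_i\xi-a^2z_i^2/c$. Apply this to each residual and use $z\perp V$. Whenever $Q(d)$ is finite, we obtain
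$$\Psi(d,d)\ge2a\,\ell(d)-a^2Q(d)\qquad\text{for all }a\in\mathbb R.\tag{3}$$

By Lemma 1, $\sum_iw_ir_i^2=s^2B$ and $\sum_i\mu_ir_i^2=(1-s^2)B$. Thus $\ell(\lambda e_t)=\langle z,r\rangle=B$. Since $\ell$ is affine,
$$\ell(u)-y\,\ell(w)=(1-y)B.\tag{4}$$

*Step 1: bounding $Q$.* If $\mathcal U=\mathcal K$, let $\tilde u,\tilde w$ be the random roundings. Otherwise let $\tilde u=u$ and $\tilde w=w$. For each $i$ with $z_i\ne0$,
$$(\mu_i+w_i)^2\;\mathbb E\!\left[\frac2{\mu_i+\tilde u_i}+\frac s{\mu_i+\tilde w_i}\right]\le2\Bigl(\mu_i+\frac{w_i}y\Bigr)+s(\mu_i+w_i).$$
Both cases use $u_i\ge yw_i$. The first case is then Lemma 2. The second is the Cauchy–Schwarz inequality $(\mu_i+w_i)^2\le(\mu_i+yw_i)(\mu_i+w_i/y)$. Multiplying by $r_i^2$ and summing gives
$$\mathbb E\bigl[2Q(\tilde u)+sQ(\tilde w)\bigr]\le\Bigl((2+s)(1-s^2)+s^2\bigl(\tfrac2y+s\bigr)\Bigr)B=(2+s)(1+2s)B.\tag{5}$$

*Step 2: combining the two candidates.* Put
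$$\alpha=\frac{2(1+s)^2(1+2s)}{2+s},\qquad\beta=\frac{s(1+2s)}{2+s},\qquad\text{so that}\quad\alpha+\beta=(1+2s)^2 .$$
Apply (3) to $\tilde u$ with $a=1/((1+s)(1+2s))$, and to $\tilde w$ with $a=-1/(1+2s)$. By (4) and (5),
$$\mathbb E\bigl[\alpha\Psi(\tilde u,\tilde u)+\beta\Psi(\tilde w,\tilde w)\bigr]\ge\frac{2(\ell(u)-y\ell(w))}{1-y}-\frac{\mathbb E[2Q(\tilde u)+sQ(\tilde w)]}{(2+s)(1+2s)}\ge B.\tag{6}$$

*Step 3: the term $T$.* Since $\tau(1+x)=x(x+1)(x+2)/12$ for $x\ge0$,
$$\alpha\,\tau\bigl(1+(1-y)\lambda\bigr)\ge\alpha(1-y)^3T^*=\frac{(1+2s)(2+s)^2}{4(1+s)}\,T^*\ge T^*.\tag{7}$$

If $\mathcal U=\mathcal K$, Jensen's inequality gives $\mathbb ET(\tilde u)\ge T(u)\ge\tau(1+(1-y)\lambda)$. With (6) and (7), this yields
$$\alpha\,\mathbb ES(\tilde u)+\beta\,\mathbb ES(\tilde w)\ge\mathrm{UB}.$$
Some outcome therefore has $S\ge\mathrm{UB}/(1+2s)^2$, which proves (a).

For other $\mathcal U$, we may have $\mu_t=0$. On $[0,\lambda+1]$, the slope of $\tau$ is at most $(\lambda+1)^2/4\le3T^*/\lambda$. Hence $T(u)\ge\tau(1+(1-y)\lambda)-3T^*/\lambda$, and
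$$\max\{S(u),S(w)\}\ge\frac{\mathrm{UB}}{(1+2s)^2}-\frac{3\,\mathrm{UB}}\lambda .$$
Both vectors have at most $p+2$ nonzero entries, so Lemma 3 gives (b). ∎

### 5.2 Structure of Near-Optimal Attacks

It is conjectured in [1] that, for some models, a worst-case attack affects only a small part of the model. Up to a constant factor, most of the budget can be concentrated for every choice of features.

**Corollary 1.** *If $\mathcal U=\mathcal K$, some attack uses at most $p+2$ keys, puts at least $\lfloor3\lambda/4\rfloor$ poisons on one of them, and has $S\ge\mathrm{UB}/(1+\sqrt\gamma)^4\ge\mathrm{OPT}/16$.*

*Proof.* Every outcome of $\tilde u$ has this form. By Cauchy–Schwarz and (2), $|\ell(w)|=|\langle z,R(w)\rangle|\le B$. So (4) gives $\ell(u)\ge(1-2y)B=B/(1+s)$. Lemma 2 with $\sigma=0$ gives
$$\mathbb EQ(\tilde u)\le(1-s^2+s^2/y)B=(1+s)^2B.$$
Taking $a=(1+s)^{-3}$ in (3) yields $\mathbb E\Psi(\tilde u,\tilde u)\ge B/(1+s)^4$. Finally, $\mathbb ET(\tilde u)\ge(1-y)^3T^*\ge T^*/(1+s)^3$. ∎

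In general, the whole budget cannot be concentrated.

**Observation 1.** *For a two-stage index with a fixed router and linear leaves, a constant-factor attack may have to touch a constant fraction of the leaves.*

*Proof.* Take $\lambda$ leaves. Each holds $m\ge\max(\lambda,2)$ consecutive integers, followed by one distant unused candidate. A last leaf holds only $k_n$. As the distances grow, one poison at each unused candidate gives total error tending to $\lambda(m^3-m)/12$. An untouched leaf is fitted exactly, and a touched leaf contributes at most $(2m)^3/12$. ∎

### 5.3 The Full Integer Range and Distinct Keys

The running time is polynomial in $M$, but the integer range may be exponentially large. For piecewise polynomial features, a small grid is enough.

**Proposition 1.** *Suppose the integers of $[k_1,k_n]$ are split into $b$ intervals, on each of which all features are polynomials of degree at most $q$, where $q\ge1$. For $0<\delta\le1$, there is an explicit $\mathcal U$ of size $O((n+b)q^2/\delta)$ such that every multiset of at most $\lambda$ integer poisons in $[k_1,k_n]$ has total error at most $(1+4\delta)^2\,\mathrm{UB}$.*

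This bound covers the original setting. The attack also carries over when there is room around the keys.

**Proposition 2.** *Let $d$ be an attack. Suppose each $x_i$ with $d_i>0$ is adjacent to a block of $\lambda$ consecutive integers in $[k_1,k_n]\setminus\mathcal U$, and that these blocks are disjoint. Suppose every model satisfies*
$$|f(x)-f(x_i)|\le L\Bigl(\sum_{k\in\mathcal K}f(k)^2\Bigr)^{1/2}$$
*on the block of $x_i$. Then moving the poisons to distinct integers in their blocks decreases $\sqrt S$ by at most $L\sqrt\lambda\,N^{3/2}$.*

For a line one can take $L=\sqrt2\lambda/(k_n-k_1)$, so this error vanishes as the key range grows. Both propositions are proved in Appendix C.

## 6 Optimality of the Factor 9

The Almost-Exponential Time Hypothesis (Almost-ETH) [15] states that, for every $c>0$, 3SAT on $\nu$ variables cannot be decided in time $O(2^{\nu^{1-c}})$. We use it only through the following result.

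**Fact 1** ([15, Theorem 1, with exponent $1/2$]). *Assume Almost-ETH. Given a graph on $h$ vertices and an integer $k\le h$, no polynomial-time algorithm distinguishes these two cases:*

- *the graph contains a $k$-clique;*
- *every set of $k$ vertices spans at most $2^{-\sqrt{\log h}}\binom k2$ edges.*

**Theorem 4.** *Assume Almost-ETH and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm always finds an attack with $S\ge\mathrm{OPT}/(9-\varepsilon)$. None always computes a number between $\mathrm{OPT}$ and $(9-\varepsilon)\mathrm{OPT}$.*

*This holds even when $\mathcal U=\mathcal K=\{1,\dots,n\}$, every affine function is a model, $p\le\lambda^\varepsilon$, and $\lambda\le\varepsilon n$.*

In these instances the clean data are fitted perfectly, the model is small, and the poisoning rate is low. They therefore match both parts of Theorem 3.

*Proof sketch.* Each vertex $j$ gets a group of keys, called its *gate*, and one linear constraint on the model. The normalized loss is essentially $\sum_j\omega_j\xi_j^2$. The weight $\omega_j$ is about the share of the budget at gate $j$, capped at $O(1/k)$. The value $\xi_j$ is an average over all poisons. A poison at the gate of a neighbor of $j$ counts $3$, and one at the gate of a non-neighbor counts $-1$.

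Spreading the budget over a clique gives $9$. In a graph with no dense subgraph, spreading a share $Y$ of the budget gives at most about $Y\max\{1,(3-4Y)^2\}\le1$. Equality holds at $Y=1/4$ and $Y=1$, which correspond to the two candidates $u$ and $w$ of Algorithm 1. Appendix D gives the full proof and extends it to the original setting. ∎

The threshold is specific to polynomial time.

**Theorem 5.** *There is a constant $c$ such that, if $\lambda\ge c\,p\log(2M)/\varepsilon^3$, an attack with $S\ge(1-\varepsilon)\mathrm{OPT}$ can be found deterministically in time $M^{O(\log(2M)/\varepsilon^2)}$ times a polynomial in the input size.*

*Proof sketch.* The rank effect of an optimal attack can be approximated by an average of $O(\log(2M)/\varepsilon^2)$ spikes. Guess these spikes. Then maximize the concave weight effect among vectors with a similar rank effect. Appendix E gives the full proof. ∎

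The hard instances satisfy this budget condition. Their hardness therefore cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## 7 Discussion

**On the Gap for Ordinary Instances.** We have $\gamma\le(\lambda/n)\chi^2$, where $\chi$ is the largest entry of $|r|$ divided by the root mean square of $r$ over the legitimate keys. If $\chi$ stays bounded as the poisoning rate tends to zero, both the attack and the bound are within $1+O(\sqrt{\lambda/n})$ of the optimum. For $\mathcal U\ne\mathcal K$, the rounding term $O(p/\lambda)$ must be added.

**On Choosing a Robust Model.** Theorems 2 and 3 determine the worst-case root mean squared error up to a factor 3. Apart from the model-independent term $T^*$, it depends on one property of the features. That property is how well they approximate, in the norm $\|\cdot\|$, the clean rank function with one step of height $\lambda$ added at the worst position. A designer can compare architectures by this quantity without searching over multi-point attacks.

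**On the Source of Hardness.** With ranks frozen, maximizing $\Psi$ is a convex optimization problem. With weights frozen, a spike is optimal. The hardness arises only because the same poisons control both.

## 8 Limitations and Future Work

The features must be fixed before the attack. Retrained routers, free knots and fully trained networks are not covered. When poisons may lie away from legitimate keys, the guarantee requires $\lambda$ to be a sufficiently large multiple of $p$. Without duplicates, it also requires the conditions of Proposition 2.

The hard features are constructed for the reduction, and particular families such as polynomials may admit better factors. We report no experiments. For very large indexes, one would want to avoid solving a separate program for every candidate key.

## 9 Conclusion

We gave an upper bound and an attack for least-squares regression over CDFs with arbitrary features, and proved that they are within a factor 9 of each other. Under Almost-ETH, neither an attacker nor a defender can improve this factor in polynomial time.

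## A Proof of the Theorem on the Greedy Attack

Symbols introduced in an appendix are local to it.

Let $m=\lambda^2$. For a large integer $D$, take
$$\mathcal K=\{D,2D,\dots,mD\}\cup\{mD-1,\dots,mD-\lambda-2\}.$$
Every key that greedy can insert lies within $2\lambda+2$ of a multiple of $D$, so the number of possible configurations is bounded independently of $D$. The loss of a line is scale invariant and continuous in the keys. Strict comparisons between the limiting multisets on $\{1,\dots,m\}$ therefore hold for all large $D$.

Let $\mathcal X_j$ consist of $1,\dots,m$ and $j$ extra copies of $m$. Greedy starts from $\mathcal X_{\lambda+2}$.

**Claim.** For $j\ge\lambda+3$ and $i<m$, we have $E(\mathcal X_{j-1}\uplus\{i\})<E(\mathcal X_j)$.

Write the fitted line of $\mathcal X_j$ as $f(x)=x+g(x)$. Rank minus key equals $0$ on $1,\dots,m$ and equals $1,\dots,j$ on the extra copies. Orthogonality of the residual to $m-x$ and to $1$ gives
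$$g(x)=\kappa\Bigl(x-\frac{m+1}3\Bigr),\qquad\kappa\Bigl(\frac{m(m+1)}6+\frac{j(2m-1)}3\Bigr)=\frac{j(j+1)}2 .$$
Thus $\kappa>0$. Since $j(j-3)\ge m$,
$$g\Bigl(\frac{m+1}2\Bigr)>\frac{j(j+1)}{2(m+4j)}\ge\frac12 .$$

In $\mathcal X_{j-1}\uplus\{i\}$, rank $l+1$ belongs to key $l$ instead of key $l+1$, for $l=i,\dots,m-1$. Nothing else differs from $\mathcal X_j$. The total error of $f$ therefore changes by
$$\sum_{l=i}^{m-1}\bigl[(1-g(l))^2-g(l+1)^2\bigr]=(1+\kappa)(m-i)\Bigl(1-2g\bigl(\tfrac{i+m}2\bigr)\Bigr)<0 .$$
Refitting can only lower the error further, which proves the claim.

An unused integer next to the last cluster is always available. So greedy ends at some $\mathcal X_j$ with $j\le2\lambda+2$. The line $f(x)=x$ shows that its total error is at most $\sum_{l\le2\lambda+2}l^2\le9\lambda^3$.

Now place all poisons just after the key $hD$, where $h=m/3$. In the limit, consider the first copies of $i$, $i+h$ and $i+2h$, for $1\le i\le h$. There rank minus key equals $0,\lambda,\lambda$. The residuals $\xi_1,\xi_2,\xi_3$ of any line satisfy $\xi_1-2\xi_2+\xi_3=-\lambda$, so their squares sum to at least $\lambda^2/6$. The total error is thus at least $h\lambda^2/6=\lambda^4/18$.

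Both poisoned sets have between $n$ and $2n$ keys, so the MSE ratio is $\Omega(\lambda)=\Omega(\sqrt n)$. ∎

## B Proofs of the Rounding Lemmas

*Proof of Lemma 2.* Write $x=j+\varphi$, with $j$ an integer and $0\le\varphi<1$. Direct calculation gives
$$I(x)=\frac{1+\epsilon(x)}{1+x},\qquad\epsilon(x)=\frac{\varphi(1-\varphi)}{(j+1)(j+2)} .$$
Put $x=yv$, and note that $(1+v/y)(1+x)-(1+v)^2=v(1-y)^2/y$. After multiplication by $y^2(1+x)/2$, the claim becomes
$$(x+y)^2\epsilon(x)+\frac\sigma2\,y^2(1+x)(1+v)\epsilon(v)\le x(1-y)^2 .$$

The first term is at most $x/4$. For $x<1$, this follows from $(x+\frac14)^2(1-x)\le\frac54\cdot\frac{25}{64}<\frac12$. For $x\ge1$, it follows from $(j+\frac54)^2\le(j+1)(j+2)$ and $\varphi(1-\varphi)\le\frac14$.

For the second term, $(1+v)\epsilon(v)\le\min(v,1)$. So this term is at most $(y^2v+y^2x)/2=x(y+y^2)/2\le5x/32$.

The sum is at most $13x/32\le9x/16\le x(1-y)^2$. ∎

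*Proof of Lemma 3.* The quantity $\sqrt{\Psi(w,d)}$ is the distance from $R(d)$ to $V$ in a seminorm dominated by $\|\cdot\|$. By (2), it is at most $\sqrt B$. Hence, for $w,d,d'\in\Delta$,
$$|\Psi(w,d)-\Psi(w,d')|\le2\sqrt B\,\|R(d)-R(d')\|.\tag{8}$$

Rounding up adds at most $\kappa\lambda$, so the attack $d$ exists. It has the form $d=(1-\kappa)v+\kappa v'$ with $v'\in\Delta$. Thus $\|R(d)-R(v)\|\le2\kappa\sqrt B$. Since $\mu+d\ge(1-\kappa)(\mu+v)$,
$$\Psi(d,d)\ge(1-\kappa)\Psi(v,d)\ge\Psi(v,d)-\kappa B\ge\Psi(v,v)-5\kappa B .$$
On $[0,\lambda+1]$, $\tau$ is nondecreasing with slope at most $3T^*/\lambda$. Hence $T(d)\ge T(v)-3\kappa T^*$. Add the two inequalities. ∎

## C Proofs for the Full Integer Range and Distinct Keys

*Proof of Proposition 1.* Mark the legitimate keys and the endpoints of the $b$ intervals. Let $G=\lceil4q^2/\delta\rceil$. Between consecutive marks $a<a'$, put all integers into $\mathcal U$ if $a'-a\le G$. Otherwise use the points $a+\lfloor j(a'-a)/G\rfloor$ for $j=0,\dots,G$.

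In the second case, every real $x\in[a,a']$ is within $(a'-a)/G$ of its nearest candidate $\hat x$. Markov's inequality states that a polynomial $g$ of degree at most $q$ satisfies $\max|g'|\le2q^2\max|g|/(a'-a)$ on $[a,a']$. Thus $|g(x)-g(\hat x)|\le(\delta/2)\max_{[a,a']}|g|$. It follows that the maximum on $[a,a']$ is at most twice the maximum on the grid, and so
$$|g(x)-g(\hat x)|\le\delta\max_{\mathcal U\cap[a,a']}|g| .$$

Pad the poison multiset to size $\lambda$ with copies of $k_n$. Move each poison to its nearest candidate, breaking ties downward. This preserves the sorted order and gives an attack $d$, on which $f^d$ has total error at most $\mathrm{UB}$.

The values $\rho_i(d)$ within $[a,a']$ differ by at most $\lambda+1$, and $|R_i(d)|\le\sqrt{B/\lambda}$. Apply the last display to $f^d$ minus one of these values. Moving a poison back then changes its prediction by at most $\delta(\sqrt{B/\lambda}+\lambda+1)$. Since $\lambda(\lambda+1)^2\le12T^*$, the residual vector changes in Euclidean norm by at most
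$$\delta\bigl(\sqrt B+\sqrt{12T^*}\bigr)\le4\delta\sqrt{\mathrm{UB}}.\qquad∎$$

*Proof of Proposition 2.* Let $f$ be the model fitted to the distinct keys. Its fitted values are an orthogonal projection of $(1,\dots,N)$, so $\sum_{k\in\mathcal K}f(k)^2\le N^3$. Moving the poisons back preserves the sorted order and changes $\lambda$ predictions, each by at most $LN^{3/2}$. The triangle inequality finishes the proof. ∎

## D Proof of the Hardness Theorem

Take a graph on $\{1,\dots,h\}$ and an integer $k$ as in Fact 1. Fix a large integer $C$ depending only on $\varepsilon$. Instances with bounded $h$ or $k$ can be solved by enumeration. We may therefore assume that $k\ge C^3$ and that, in the second case, every $k$ vertices span at most $C^{-3}\binom k2$ edges. Set
$$a=Ch,\qquad L=ka,\qquad\Gamma=7C^2ah,\qquad\Lambda=C\Gamma .$$
Let $A_{jt}=3$ if $j=t$ or $jt$ is an edge, and let $A_{jt}=-1$ otherwise.

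**1. The constraints.** We build a row of *cells* $1,\dots,J$ and one integer walk $P^j_0,\dots,P^j_J$ for each vertex $j$. Every walk starts at 0. At each cell $i$, at most one walk moves, meaning that $P^j_i\ne P^j_{i-1}$.

For $t=1,\dots,h$, append the following cells.

1. One after another, each walk $j$ moves from $0$ to $A_{jt}\Lambda$ in unit steps.
2. At a single cell $g_t$, the *gate* of $t$, walk $t$ drops by $\Gamma$.
3. One after another, the walks return to 0 in unit steps.

Now let $D_j$ be the sum of the values of walk $j$ so far. For each $j$ with $D_j\ne0$, append $|D_j|+1$ cells. Walk $j$ moves to $-\operatorname{sign}(D_j)$ at the first of them and returns to 0 at the last. The total number $J$ of cells is polynomial in $h$.

Put $z^j_i=P^j_{i-1}-P^j_i$. The construction has these properties:

- All walks stay in $[-\Lambda,3\Lambda]$.
- The vectors $z^j$ have disjoint supports.
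- The vector $z^j$ has the entry $\Gamma$ at $g_j$. Its other nonzero entries are $\pm1$, and there are between $2\Lambda h$ and $7\Lambda h$ of them.
- $\sum_iz^j_i=0$ and $\sum_ii\,z^j_i=\sum_iP^j_i=0$.

Let $V_0\subseteq\mathbb R^J$ be the orthogonal complement of $z^1,\dots,z^h$.

**2. The instance.** Let $m=2J^C+1$, $\mathcal U=\mathcal K=\{1,\dots,mJ\}$ and $\lambda=mL$. Cell $i$ receives the $i$-th run of $m$ consecutive keys. Let $o(x)$ be $x$ minus the central key of its cell. The models are
$$f(x)=v_{\operatorname{cell}(x)}+\theta\,o(x),\qquad v\in V_0,\quad\theta\in\mathbb R .$$
A basis can be computed in polynomial time. By the last property above, every affine function is a model. Also $p\le J\le\lambda^{1/C}$ and $\lambda/n=L/J\le1/C$.

**3. Reducing the loss to cells.** For an attack $d$, let $m\delta_i$ be the number of poisons in cell $i$, so that $\sum_i\delta_i=L$. The mean rank in cell $i$ is
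$$\bar\rho_i=m\Bigl(\sum_{l<i}(1+\delta_l)+\frac{1+\delta_i}2\Bigr)+\frac12 .$$
Define
$$\Phi=\min_{v\in V_0}\sum_im(1+\delta_i)(\bar\rho_i-v_i)^2 .$$

Each copy of a key $x$ in cell $i$ has rank within $m\delta_i/2$ of $\bar\rho_i+o(x)$. The squares of these deviations sum to at most $(m+\lambda)\lambda^2/4\le\lambda^3$. Taking $\theta=1$ gives
$$\sqrt{S(d)}\le\sqrt\Phi+\lambda^{3/2}.\tag{9}$$
If all poisons lie on central keys, then $o$ has mean zero in every cell. Jensen's inequality in each cell then gives
$$S(d)\ge\Phi.\tag{10}$$

**4. A formula for $\Phi$.** The residual $\bar\rho-v$ is constrained only through its inner products with the vectors $z^j$. Their supports are disjoint, so Cauchy–Schwarz and its equality case give
$$\Phi=\sum_j\frac{m\,\langle z^j,\bar\rho\rangle^2}{\sum_i(z^j_i)^2/(1+\delta_i)} .$$
We have $\sum_{i>l}z^j_i=P^j_l$ and $\sum_lP^j_l=0$. Exchanging sums therefore gives $\langle z^j,\bar\rho\rangle=m\Lambda L\,\xi_j$, where
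$$\xi_j=\sum_l\frac{\delta_l}L\cdot\frac{P^j_{l-1}+P^j_l}{2\Lambda}\in[-1,3].$$

Let $\sigma_j$ be the sum of $1/(1+\delta_i)$ over the $\pm1$ entries of $z^j$. Then
$$\Phi=C^2\lambda^3\sum_j\omega_j\xi_j^2,\qquad\omega_j=\frac1L\Bigl(\frac1{1+\delta_{g_j}}+\frac{\sigma_j}{\Gamma^2}\Bigr)^{-1}.\tag{11}$$
Since $1-\delta_i\le1/(1+\delta_i)\le1$ and $L\le\Lambda h$, we have $\Lambda h\le\sigma_j\le7\Lambda h$. Equivalently,
$$\frac1{7Ca}\le\frac{\sigma_j}{\Gamma^2}\le\frac1{Ca}.\tag{12}$$

**5. The graph has a $k$-clique.** Put $ma$ poisons on the central key of the gate of each clique vertex. For such a vertex $j$, we have $\xi_j\ge3-1/C$, and (12) gives $\omega_j\ge C/((C+1)k)$. By (10) and (11),
$$\mathrm{OPT}\ge C^2\lambda^3\cdot\frac C{C+1}\Bigl(3-\frac1C\Bigr)^2.\tag{13}$$

**6. The graph has no dense subgraph.** Take any attack, and put
$$y_j=\min\Bigl\{\frac{\delta_{g_j}}L,\ \frac{7C}k\Bigr\},\qquad Y=\sum_jy_j\le1,\qquad\eta_j=\sum_{t:\,A_{jt}=3}y_t .$$
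By (11) and (12), $\omega_j\le y_j+1/L$.

In the average defining $\xi_j$, a gate $g_t$ with $A_{jt}=-1$ contributes the value $-1$, and every cell contributes at most 3. Hence $\xi_j\le3-4Y+4\eta_j$. This implies
$$\xi_j^2\le\max\{1,(3-4Y)^2\}+24\eta_j .$$
To see this, let $b=\max\{1,3-4Y\}\le3$. If $\xi_j\le b$, then $\xi_j^2\le b^2$ because $\xi_j\ge-1$. Otherwise $\xi_j^2-b^2=(\xi_j-b)(\xi_j+b)\le4\eta_j\cdot6$.

The identity $1-Y(3-4Y)^2=(1-Y)(1-4Y)^2$ shows that $Y\max\{1,(3-4Y)^2\}\le1$. Therefore
$$\sum_j\omega_j\xi_j^2\le\frac{9h}L+1+24\sum_jy_j\eta_j.\tag{14}$$

It remains to bound the last sum. Let $H$ be the adjacency matrix plus the identity, and let $\pi_j=ky_j/(7C)\in[0,1]$. Then $\sum_j\pi_j\le k$ and $\sum_jy_j\eta_j=(7C/k)^2\,\pi^\top H\pi$.

Increase entries of $\pi$ within $[0,1]$ until they sum to $k$. This does not decrease $\pi^\top H\pi$. The form is convex along each direction $e_j-e_t$, because $H_{jj}+H_{tt}-2H_{jt}\ge0$. So we can shift mass between two fractional entries, without decreasing the form, until one of them is integral. Repeating this ends at the indicator of $k$ vertices. Hence
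$$\pi^\top H\pi\le k+C^{-3}k^2\le2C^{-3}k^2,\qquad\text{and so}\qquad\sum_jy_j\eta_j\le\frac{98}C .$$
Since $h/L\le1/C$, (9), (11) and (14) give
$$\mathrm{OPT}\le C^2\lambda^3\Bigl(\sqrt{1+2361/C}+\frac1C\Bigr)^2.\tag{15}$$

**7. Conclusion.** The ratio of the bounds (13) and (15) tends to 9 as $C\to\infty$. The loss of a given attack is computable in polynomial time. For large $C$, either algorithm in Theorem 4 would therefore distinguish the two cases of Fact 1. ∎

**The original setting.** Space the keys $2\lambda+1$ apart, and give every integer between them the features of the nearest key. Each key then shares its features with at least $\lambda$ unused integers. Sets of $\lambda$ distinct poisons achieve exactly the same losses as the attacks above. So the factor $9-\varepsilon$ is also hard when duplicates are forbidden.

## E Proof of the Approximation Scheme

We may assume $B>0$ and $\varepsilon<1$. Let $\delta=\varepsilon/780$ and $k=\lceil4\ln(16M)/\delta^2\rceil$. Choose the constant $c$ so that $\lambda\ge k(p+2)/\delta$. Then $\delta\ge\lambda^{-2}$, and Theorem 3(b) gives $\mathrm{UB}\le10\,\mathrm{OPT}$.

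For $v,v',w\in\Delta$, define
$$D(v,v')=\max\Bigl\{\frac{\|R(v)-R(v')\|}{\sqrt B},\ \frac{\max_i|v_i-v'_i|}\lambda\Bigr\},\qquad F(w,v)=\Psi(w,v)+T(v).$$
The function $D$ is a seminorm of $v-v'$, and $S(v)=F(v,v)$.

**Lemma 4.** *If $D(v,v')\le\eta$ and $\eta\ge\lambda^{-2}$, then $|F(w,v)-F(w,v')|\le24\eta\,\mathrm{UB}$ for every $w\in\Delta$.*

*Proof.* By (8), $\Psi$ changes by at most $2\eta B$. Between $\mu_i+v_i$ and $\mu_i+v_i'$, the slope of $\tau$ is at most $(1+v_i^2+v_i'^2)/2$. So $T$ changes by at most $\lambda+\eta\lambda^3\le2\eta\lambda^3\le24\eta T^*$. ∎

**Lemma 5.** *If $v$ is a convex combination of points of $\Delta$, then some average $v'$ of $k$ of these points, with repetition, satisfies $D(v,v')\le\delta$.*

*Proof.* Draw $k$ points independently according to the combination, and let $\xi=R(v')-R(v)$.

By (2), $\mathbb E\sum_i\mu_i\xi_i^2\le B/k$. This sum therefore exceeds $\delta^2B/2$ with probability at most $2/(k\delta^2)<1/4$.

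Also by (2), each coordinate $\sqrt\lambda R_i(\cdot)$ lies in $[-\sqrt B,\sqrt B]$. Hoeffding's inequality gives
$$\Pr\bigl[\lambda\xi_i^2>\delta^2B/2\bigr]\le2e^{-k\delta^2/4}\le\frac1{8M},\qquad\Pr\bigl[|v_i-v'_i|>\delta\lambda\bigr]\le2e^{-2k\delta^2}\le\frac1{8M}.$$
With probability at least $1/2$, none of these events occurs. ∎

**The algorithm.** For each of the at most $M^k$ averages $g$ of $k$ spikes, do the following.

1. Among $w\in\Delta$ with $D(w,g)\le\delta$, maximize $\Psi(w,g)$ to within $\delta B$.
2. Let $\xi$ be an optimal residual in the definition of $\Psi(w,g)$. Form the polytope
$$\Pi=\Bigl\{w'\in\Delta:\ \bigl((\mu_i+w'_i)\xi_i\bigr)_i\perp V,\quad\sum_iw'_i\xi_i^2=\sum_iw_i\xi_i^2\Bigr\}.$$
3. Write $w\in\Pi$ as a convex combination of at most $M$ vertices of $\Pi$.
4. Round every average $w'$ of $k$ of these vertices by Lemma 3, with $\kappa=\delta$.

Return the best attack found.

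In step 1 the objective is concave and takes values in $[0,B]$. The squared residuals form a supergradient. The feasible set is convex, has an explicit separation oracle, and contains $(1-\delta/2)g+(\delta/2)\Delta$. The ellipsoid method therefore solves step 1 in polynomial time, and step 3 is also polynomial [18].

The polytope $\Pi$ is defined by nonnegativity and $p+2$ equations. Each $w'$ thus has at most $k(p+2)\le\delta\lambda$ nonzero entries, as step 4 requires. The total time is $M^{2k}$ times a polynomial.

**Correctness.** For every $w'\in\Pi$, the residual $\xi$ satisfies the normal equations with weights $\mu+w'$ and gives the same value as with weights $\mu+w$. Hence $F(w',g)=F(w,g)$.

Let $d^*$ be an optimal attack. By Lemma 5, some enumerated $g$ has $D(d^*,g)\le\delta$, so $d^*$ is feasible in step 1 for this $g$. By Lemma 5 again, some enumerated $w'$ has $D(w',w)\le\delta$, and hence $D(w',g)\le2\delta$. Let $d$ be its rounding. Lemmas 3 and 4 give
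$$\begin{aligned}
\mathrm{OPT}&\le F(d^*,g)+24\delta\,\mathrm{UB}\le F(w,g)+25\delta\,\mathrm{UB}=F(w',g)+25\delta\,\mathrm{UB}\\
&\le S(w')+73\delta\,\mathrm{UB}\le S(d)+78\delta\,\mathrm{UB}\le S(d)+\varepsilon\,\mathrm{OPT}.\qquad∎
\end{aligned}$$
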